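# Sharp worst-case rates of the Sinkhorn algorithm for entropy martingale optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case dependence of the martingale Sinkhorn rate on the regularization parameter $\varepsilon$. We assume that the marginals are in strict convex order, and that the terminal marginal has a density bounded above and below on a convex body whose interior contains the initial support. For Lipschitz costs of class $C^s$ in the terminal variable, $1\le s\le2$, halving the relative entropy takes of order $\varepsilon^{-\max(3,4/s)}$ iterations in the worst case, up to a logarithmic factor at $s=4/3$. A fixed real-analytic cost on the line attains the exponent $3$, and a fixed Lipschitz cost in dimension three attains the exponent $4$. Without the lower bound on the density, no polynomial bound holds uniformly in the cost. Without strict convex order, the relative entropy is never $o(n^{-1/3})$, and this exponent is optimal.

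## 1 Introduction

Martingale optimal transport originates in model-independent option pricing [1, 10]. Its entropic version (EMOT) minimizes $\int c\,d\pi+\varepsilon H(\pi\mid\mu\otimes\nu)$ over martingale couplings of $\mu$ and $\nu$. It can be solved by a Sinkhorn iteration, which was observed in [8] to slow down markedly for small $\varepsilon$.

Exponential convergence of this iteration was proved in [5] on the line, and in [9] under a boundedness assumption on the iterates. Kazeykina, Ren and Wang [11] proved it in every dimension, for Lipschitz costs and compactly supported marginals in strict convex order, under a geometric condition on the supports. Bifronte, Ley and Sylvestre [2] then treated a variant with an explicit update of the martingale multiplier. The constants in [2, 9, 11] are exponential in the supremum norm of a log-density. Since that norm can be of order $1/\varepsilon$, they lead to contraction factors of the form $1-e^{-C/\varepsilon}$.

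More is known without the martingale constraint. For smooth costs and a marginal with density bounded above and below on a convex body, the factor is at most $1-\kappa\varepsilon^2$. It improves to $1-\kappa\varepsilon$ under log-concavity assumptions [6, 7]. We know of no such polynomial bound for EMOT.

We ask how far the convergence theorem of [11] can be improved. When $\nu$ has a density bounded above and below, we obtain the factor $1-\kappa\varepsilon^4$ for Lipschitz costs, and $1-\kappa\varepsilon^3$ for costs smoother than $C^{4/3}$. Examples show that both exponents are optimal. In particular, regularity beyond $C^{4/3}$ does not improve the worst-case exponent, and the classical rates do not extend to EMOT.

We also show that, in this setting, strict convex order is necessary for exponential convergence. Whenever it fails, the error cannot be $o(n^{-1/3})$. By contrast, the dual gap in degenerate matrix scaling still decays like $1/n$ [13].

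The upper bound combines a stability estimate with the entropy decrement, as in [6, 11]. The new ingredient is a second-order Poincaré inequality for the optimal coupling. We prove it by counting, at each dyadic scale, the places where the conditional law of $X$ given $Y$ changes quickly. For the lower bounds we construct almost optimal potentials far from the optimal one, and bound the length of the trajectory in the manner of Otto and Villani [12].

Section 2 states the results. Sections 3 and 4 contain the entropy identities and the bounds on the potentials. Section 5 proves stability and the upper bound, Section 6 constructs the examples, and Section 7 treats the failure of strict convex order.

## 2 Main results

Let $\mu,\nu$ be probability measures on $\mathbb R^d$ with supports $\mathcal X,\mathcal Y$. We write $\mathcal M(\mu,\nu)$ for their martingale couplings and $H$ for relative entropy.

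**Assumption 2.1 (Marginals).**

1. **Geometry.** $\mathcal Y$ is compact and convex, $\mathcal X\subset\operatorname{int}\mathcal Y$, and $\mathcal M(\mu,\nu)\ne\varnothing$.
2. **Density.** $\nu$ has a Lebesgue density bounded above and away from zero on $\mathcal Y$.
3. **Strict convex order.** $\int u\,d\mu<\int u\,d\nu$ for every continuous, convex, non-affine $u$ on $\mathcal Y$.

Conditions (1) and (3) are those of [11]. All costs are Lipschitz on $\mathcal X\times\mathcal Y$. We set $|c|_1=\|c\|_\infty+\sup_x\operatorname{Lip}c(x,\cdot)$. For $1<s\le2$, we define $|c|_s$ by adding the supremum over $x$ of the $(s-1)$-Hölder seminorm of $\nabla_yc(x,\cdot)$. Throughout, $0<\varepsilon\le1$ and $L=1/\varepsilon$.

For functions on $\mathcal Y$, $\|\cdot\|_q$ is the norm of $L^q(\nu)$ and
$$[g]_q=\inf_{\ell\text{ affine}}\|g-\ell\|_q .$$
An *affine family* $(\ell_x)_{x\in\mathcal X}$ consists of affine functions of $y$ whose coefficients are bounded and measurable in $x$. The positive constants $C,\kappa$ may change from line to line. They do not depend on $n$, nor on $\varepsilon$ unless $\varepsilon$ has been fixed.

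**Definition 2.2 (Martingale Sinkhorn iteration).** For $\psi\in C(\mathcal Y)$, let $h_\psi(x)$ and $\varphi_\psi(x)$ be the minimizer and the minimum over $b\in\mathbb R^d$ of
$$F_\psi(x,b)=\log\int e^{-\psi(y)-b\cdot(y-x)-Lc(x,y)}\,\nu(dy).$$
Put $V_\psi(x,y)=\varphi_\psi(x)+h_\psi(x)\cdot(y-x)+Lc(x,y)$ and
$$\pi_\psi=e^{-V_\psi-\psi}\,\mu\otimes\nu,\qquad \mathcal S\psi(y)=\log\int e^{-V_\psi(x,y)}\,\mu(dx).$$
The iteration is $\psi^0=0$, $\psi^{n+1}=\mathcal S\psi^n$, $\pi^n=\pi_{\psi^n}$.

The measure $\pi_\psi$ is a martingale coupling of $\mu$ and $\nu_\psi=e^{\mathcal S\psi-\psi}\nu$. Our $\pi^n$ is the half-step $\pi^{n+1,n}$ of [11] for the reference measure proportional to $e^{-c/\varepsilon}\mu\otimes\nu$. We use the following results of [11], all under condition (1).

- The minimizer $h_\psi$ exists and is unique, and $h_\psi,\varphi_\psi,\mathcal S\psi$ are continuous (Proposition 4.2, whose proof does not use (3)).
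- Condition (3) holds if some element of $\mathcal M(\mu,\nu)$ is equivalent to $\mu\otimes\nu$ (Remark 2.6).
- Under (3), EMOT has a unique optimizer $\pi^\star=\pi_{\psi^\star}$, with $\mathcal S\psi^\star=\psi^\star$. For fixed $\varepsilon$, the error $H_n:=H(\pi^\star\mid\pi^n)$ decreases geometrically (Theorems 2.9 and 2.10).
- If $\psi$ is continuous and an element of $\mathcal M(\mu,\nu)$ has density $e^{\ell_x(y)-\psi(y)-Lc}$ for an affine family, then it is the optimizer, and we may take $\psi^\star=\psi$ (Theorem 3.3).

We measure the speed by the halving time
$$\tau=\min\{k\ge1:\ H_{n+k}\le H_n/2\text{ for all }n\ge0\}.$$
Set $\Lambda_s=L^{\max(3,4/s)}$ for $s\ne4/3$, and $\Lambda_{4/3}=L^3(1+\log L)^2$.

**Theorem 2.3 (Upper bound).** *Let Assumption 2.1 hold, let $s\in[1,2]$, and let $|c|_s<\infty$. There is $\kappa>0$, depending only on $\mu,\nu,s$ and a bound on $|c|_s$, such that*
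$$H_{n+1}\le(1-\kappa/\Lambda_s)\,H_n\qquad(n\ge0,\ 0<\varepsilon\le1).$$
*In particular, $\tau\le C\Lambda_s$.*

The next theorem shows that the exponent is optimal for every $s$ and $d$, and that condition (2) cannot be dropped.

**Theorem 2.4 (Lower bounds).** *In each statement the marginals do not depend on $\varepsilon$, and the bounds hold for all sufficiently small $\varepsilon$.*

*(a) For every $d\ge1$, there are marginals satisfying Assumption 2.1 and a fixed real-analytic cost such that, with $p=3$,*
$$\tau\ge\kappa\varepsilon^{-p},\qquad\text{and}\qquad H_n\ge\kappa\varepsilon^{p-2},\quad[\varepsilon\psi^n-\varepsilon\psi^\star]_1\ge\kappa\quad\text{for }n\le\kappa\varepsilon^{-p}.\tag{2.1}$$

*(b) For every $d\ge3$, there are such marginals and a fixed Lipschitz cost for which (2.1) holds with $p=4$.*

*(c) For every $d\ge1$ and $s\in[1,2]$, there are such marginals and costs $c_\varepsilon$ with $\sup_\varepsilon|c_\varepsilon|_s<\infty$ for which $\tau\ge\kappa\varepsilon^{-4/s}$.*

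*(d) For every $\lambda\in(0,1)$, there are marginals on the line satisfying conditions (1) and (3), and costs with $\sup_\varepsilon|c_\varepsilon|_1<\infty$, for which $\tau\ge\kappa\exp(\varepsilon^{-\lambda})$.*

These are worst-case statements, and at $s=4/3$ a factor $(1+\log L)^2$ remains between the two bounds. The last lower bound applies to every instance in its class.

**Theorem 2.5 (Necessity of strict convex order).** *Suppose that conditions (1) and (2) hold and (3) fails. Fix $\varepsilon$ and a Lipschitz cost. Then every $\gamma\in\mathcal M(\mu,\nu)$ satisfies*
$$\inf_{n\ge1}n^{1/2}H(\gamma\mid\pi^n)>0,\qquad\limsup_{n\to\infty}n^{1/3}H(\gamma\mid\pi^n)>0 .$$
*The exponent $1/3$ is optimal: if $\mu=\frac12(\delta_{-1}+\delta_1)$, $\nu$ is uniform on $[-2,2]$ and $c=0$, the unique martingale coupling satisfies $H(\gamma\mid\pi^n)\le Cn^{-1/3}$.*

## 3 Entropy identities and length of the trajectory

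This section uses only condition (1), together with (3) whenever $\pi^\star$ appears. As in [11], define
$$\Phi(\psi)=\int\varphi_\psi\,d\mu+\int\psi\,d\nu .$$
This functional is $2$-Lipschitz in the supremum norm. Subtracting an affine function $\ell$ from $\psi$ is a *change of gauge*. It adds $\nabla\ell$ to $h_\psi$, subtracts $\ell$ from $\mathcal S\psi$, and preserves $\pi_\psi$ and $\Phi(\psi)$.

**Lemma 3.1.** *For $\psi,\psi'\in C(\mathcal Y)$, $\gamma\in\mathcal M(\mu,\nu)$ and any affine family,*
$$H(\gamma\mid\pi_\psi)=H(\gamma\mid\mu\otimes\nu)+L\int c\,d\gamma+\Phi(\psi),\tag{3.1}$$
$$H(\pi_\psi\mid\pi_{\psi'})=\Phi(\psi')-\Phi(\psi)+\int(\psi'-\psi)\,d(\nu_\psi-\nu),\tag{3.2}$$
$$\Phi(\psi)\le\int\psi\,d\nu-\int\ell_x(x)\,d\mu+\log\iint e^{\ell_x(y)-\psi(y)-Lc}\,d\mu\,d\nu.\tag{3.3}$$

*Proof.* For the identities, integrate the log-densities. The terms $h(x)\cdot(y-x)$ vanish by the martingale property. For (3.3), use $\varphi_\psi(x)\le F_\psi(x,-\nabla\ell_x)$ and Jensen's inequality in $x$. ∎

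Put $\omega(z)=\min(z^2,|z|)$. Then
$$e^z-1-z\ge\omega(z)/3,\qquad|z|\le\sqrt{\omega(z)}+\omega(z).\tag{3.4}$$
By (3.1), $\mathcal E(\psi):=H(\pi^\star\mid\pi_\psi)=\Phi(\psi)-\Phi(\psi^\star)$. Let $w(x,y)=g(y)-\ell_x(y)$. Applying (3.3) to the family $\ell_x+Lc-V_{\psi^\star}$ gives
$$\mathcal E(\psi^\star+g)\le\int w\,d\pi^\star+\log\int e^{-w}d\pi^\star\le\frac12\int w^2e^{|w|}\,d\pi^\star.\tag{3.5}$$
Conversely, $w=\log(d\pi_\psi/d\pi^\star)$ has this form with $g=\psi^\star-\psi$, and
$$\mathcal E(\psi)=\int(e^w-1-w)\,d\pi^\star\ge\frac13\int\omega(w)\,d\pi^\star.\tag{3.6}$$

Write $z_n=\psi^{n+1}-\psi^n$, $\nu^n=\nu_{\psi^n}=e^{z_n}\nu$ and $D_n=H(\nu\mid\nu^n)$. Applying (3.3) to $\psi^{n+1}$ and the family $Lc-V_{\psi^n}$ recovers the decrement inequality of [11]:
$$\Phi(\psi^n)-\Phi(\psi^{n+1})\ge D_n=\int(e^{z_n}-1-z_n)\,d\nu\ge\frac13\int\omega(z_n)\,d\nu.\tag{3.7}$$

It follows that the potential moves slowly once the entropy is small.

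**Lemma 3.2 (Length bound).** *With $\delta=\Phi(\psi^m)-\Phi(\psi^{m+k})$,*
$$\|\psi^{m+k}-\psi^m\|_1\le\sqrt{3k\delta}+3\delta.\tag{3.8}$$
*Under condition (3),*
$$[\psi^m-\psi^\star]_1\le6\sqrt{\tau H_m}+6H_m.\tag{3.9}$$

*Proof.* By (3.4) and (3.7), $\|z_n\|_1\le\sqrt{3D_n}+3D_n$. Summing and using Cauchy–Schwarz gives (3.8).

For fixed $\varepsilon$, the density of $\pi^\star$ is bounded below. Hence $[g]_1\le C_\varepsilon\int|g(y)-\ell_x(y)|\,d\pi^\star$ for every affine family. By (3.4) and (3.6), $H_n\to0$ therefore implies $[\psi^n-\psi^\star]_1\to0$. Now sum (3.8) over consecutive blocks of length $\tau$. On block $j\ge0$ we have $\delta\le2^{-j}H_m$, which yields (3.9). ∎

## 4 Uniform estimates on the potentials

We need the gauge bound of [11] with linear dependence on $L$. The comparison with a convex log-partition function in the proof is taken from that paper.

**Proposition 4.1.** *Assume conditions (1) and (2), and let $\psi$ be one of the iterates. Then*
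$$\inf_b\|h_\psi-b\|_\infty+[\mathcal S\psi]_\infty\le C(L+[\psi]_1).\tag{4.1}$$
*If (3) also holds, the left side is at most $CL$, both for the iterates and for $\psi=\psi^\star$. The constants depend only on $\mu,\nu$ and a bound on $\|c\|_\infty$.*

*Proof.* Fix $x_0\in\mathcal X$. Choose $\rho>0$ and a compact convex set $\mathcal K\subset\operatorname{int}\mathcal Y$ containing the $\rho$-neighbourhood of $\mathcal X$.

Deleting $Lc$ from the formula for $\mathcal S$ gives a convex function. Thus $\|\psi-G\|_\infty\le L\|c\|_\infty$ for some continuous convex $G$. Change the gauge so that $G\ge0=G(x_0)$, and put $T=L+\int G\,d\nu$. By Lemma A.1, $T\le C(L+[\psi]_1)$ and $\psi\le CT$ on $\mathcal K$.

Since $\psi\ge-CL$, we have $F_\psi(x,0)\le CL$. Restricting the integral to the ball of radius $\rho/4$ centred at $x-\rho b/(2|b|)$ gives $F_\psi(x,b)\ge\rho|b|/4-CT$. Hence $h_\psi$, $\varphi_\psi$ and then $\mathcal S\psi$ are bounded by $CT$. This proves (4.1).

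Assume (3). For $r\le\rho$, restrict the integral to $B(x,r)$ and apply Jensen's inequality for normalized Lebesgue measure on that ball. The term $b\cdot(y-x)$ averages to zero, so Lemma A.1 gives
$$\varphi_\psi(x)\ge-G(x)-Cr\int G\,d\nu-C_rL .$$
By the last assertion of that lemma, $\Phi(\psi)\ge(\kappa-Cr)\int G\,d\nu-C_rL$. Also $\Phi(\psi)\le\Phi(0)\le L\|c\|_\infty$. Fixing $r$ small yields $T\le CL$. ∎

Let $g^\perp$ be the component of $g$ orthogonal in $L^2(\nu)$ to the affine functions. Since all norms on affine functions are equivalent,
$$\|g\|_\infty\le C([g]_\infty+\|g\|_1),\qquad\|g^\perp\|_\infty\le C[g]_\infty.\tag{4.2}$$

## 5 A stability estimate with polynomial constant

In this section the hypotheses of Theorem 2.3 hold. Choose the gauge so that $\|h_{\psi^\star}\|_\infty\le CL$. Given a segment $y_t=(1-t)y_0+ty_1$ in $\operatorname{int}\mathcal Y$, put
$$v(x,t)=V_{\psi^\star}(x,y_t),\qquad P_t(dx)=e^{-v(x,t)-\psi^\star(y_t)}\mu(dx).$$
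Thus $P_t$ is the law of $X$ given $Y=y_t$ under $\pi^\star$. We use $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$, and $r$ ranges over $2^{-j}$, $j\ge1$.

Conditional laws are also compared in [6, Lemma 2.1], through a uniform semiconcavity bound. Here $\varepsilon\psi^\star$ can develop kinks as $\varepsilon\to0$, so we count the places where the comparison fails.

**Lemma 5.1 (Counting lemma).** *Let $N_r$ be the number of intervals $[ir,(i+1)r]\subset[0,1]$, $i\in\mathbb Z$, with $\|P_{ir}-P_{(i+1)r}\|_{TV}>1/4$. Then $N_r=0$ for $r\le\kappa/L$. If $s>1$, then also $N_r\le C(rL)^{1/(s-1)}$. The constants do not depend on the segment.*

*Proof.* The function $v$ is $CL$-Lipschitz in $t$, and hence so is $\log(dP_t/d\mu)$. This proves the first claim.

Let $\beta=s-1>0$ and $f(t)=\int\partial_tv(x,t)\,P_t(dx)$, so that $|f|\le CL$. For $t<t'$, put $\bar v(x)=(v(x,t')-v(x,t))/(t'-t)$. By Pinsker's inequality,
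$$(t'-t)\int\bar v\,d(P_t-P_{t'})=H(P_t\mid P_{t'})+H(P_{t'}\mid P_t)\ge4\|P_t-P_{t'}\|_{TV}^2 .$$
The function $\bar v$ differs from $\partial_tv$ at either endpoint by at most $CL(t'-t)^\beta$. Therefore
$$f(t)-f(t')\ge\frac{4\|P_t-P_{t'}\|_{TV}^2}{t'-t}-CL(t'-t)^\beta .$$

Suppose $N=N_r\ge1$. The counted intervals and the remaining gaps divide $[0,1]$ into at most $3N$ pieces. Summing over the pieces and using concavity of $t\mapsto t^\beta$ gives
$$CL\ge\frac N{4r}-CL(3N)^{1-\beta}.$$
Hence $N^\beta\le CrL$. ∎

We shall use Whitney's inequality in the form proved by Brudnyi [3]. For a bounded open convex set $\Omega$ and $g\in L^2(\Omega)$,
$$\inf_{\ell\text{ affine}}\int_\Omega|g-\ell|^2dy\le C_\Omega\sup_{a\in\mathbb R^d}\int_{\Omega\cap(\Omega-2a)}|g(y)-2g(y+a)+g(y+2a)|^2dy.\tag{5.1}$$

**Proposition 5.2 (Second-order Poincaré inequality).** *For $g\in C(\mathcal Y)$ and any affine family, $w(x,y)=g(y)-\ell_x(y)$ satisfies*
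$$[g]_2^2\le C\bigl(\Lambda_s+L^2[g]_\infty\bigr)\int\omega(w)\,d\pi^\star .$$

*Proof.* Put $E(y)=\int\omega(w(x,y))e^{-V_{\psi^\star}(x,y)-\psi^\star(y)}\mu(dx)$ and $I=\int E\,d\nu=\int\omega(w)\,d\pi^\star$. Fix a segment. For $t\in\{r,2r,\dots,1-r\}$, set
$$\Delta(t,r)=g(y_{t-r})-2g(y_t)+g(y_{t+r}).$$
Call $(t,r)$ *good* if neither adjacent interval is counted in $N_r$, and *bad* otherwise.

*Good pairs.* For a good pair, the measure $P_{t-r}\wedge P_t\wedge P_{t+r}$ has mass at least $1/2$. For every $x$, $\Delta(t,r)$ is also the second difference of $w(x,\cdot)$. Hence $\omega(\Delta(t,r))\le16\sum_{i=-1}^1\omega(w(x,y_{t+ir}))$. Integrating against this measure gives
$$\omega(\Delta(t,r))\le32\bigl(E(y_{t-r})+E(y_t)+E(y_{t+r})\bigr).\tag{5.2}$$

*Dyadic expansion.* Start from $\Delta=\Delta(\frac12,\frac12)$ and repeatedly expand every bad term by
$$\Delta(t,2r)=\Delta(t-r,r)+2\Delta(t,r)+\Delta(t+r,r).$$
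By Lemma 5.1 the process stops. It expresses $\Delta$ as a combination of good terms at scales $r\ge\kappa/L$. The largest coefficient at most doubles at each step, so the coefficients at scale $r$ lie in $[0,1/r]$. The number $M_r$ of terms at scale $r$ is at most $1/r$, and at most $6N_{2r}$ if $r<1/2$.

Put $A_r=r\sum_{i=0}^{1/r}E(y_{ir})$. By (3.4), (5.2) and Cauchy–Schwarz, $|\Delta|\le U+W$, where
$$U=C\sum_{r\ge\kappa/L}r^{-3/2}M_r^{1/2}A_r^{1/2},\qquad W=C\sum_{r\ge\kappa/L}r^{-2}A_r .$$
Since also $|\Delta|\le4[g]_\infty$, we get $\Delta^2\le2U^2+8[g]_\infty W$.

*Summation over scales.* By Lemma 5.1, $r^{-3/2}M_r^{1/2}\le Cb_r$ on every segment, where $b_r=r^{-2}$ if $s=1$, and
$$b_r=r^{-3/2}\min\bigl(r^{-1},(rL)^{1/(s-1)}\bigr)^{1/2}\qquad\text{if }s>1 .$$
If $s=1$, then $\sum_{r\ge\kappa/L}b_r\le CL^2$. If $s>1$, the scales $r\ge L^{-1/s}$ contribute at most $CL^{2/s}$. The other terms form a geometric progression whose ends are $O(L^{2/s})$ and $O(L^{3/2})$. Its ratio equals $1$ only when $s=4/3$, and it has $O(1+\log L)$ terms. In all cases, $\sum_{r\ge\kappa/L}b_r\le C\Lambda_s^{1/2}$.

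*Integration over segments.* Let $\Omega=\operatorname{int}\mathcal Y$, fix $a\in\mathbb R^d$, and take $y_t=y+2ta$ with $y\in\Omega\cap(\Omega-2a)$. By condition (2), $\int A_r\,dy\le CI$. Hence $\int W\,dy\le CL^2I$, and Minkowski's inequality gives $\int U^2dy\le C\Lambda_sI$. We conclude by (5.1). ∎

Together with (3.6), this gives
$$[\psi-\psi^\star]_2^2\le C\bigl(\Lambda_s+L^2[\psi-\psi^\star]_\infty\bigr)\mathcal E(\psi).\tag{5.3}$$
We can now replace the exponential constant of [11, Theorem 5.2], in our setting, by a polynomial one.

**Theorem 5.3 (Stability).** *Under the hypotheses of Theorem 2.3, every $\psi\in C(\mathcal Y)$ satisfies*
$$H(\pi^\star\mid\pi_\psi)+H(\pi_\psi\mid\pi^\star)\le C\bigl(\Lambda_s+L^2[\psi-\psi^\star]_\infty\bigr)H(\nu\mid\nu_\psi).$$

*Proof.* Let $J$ be the left side, and put $g=(\psi^\star-\psi)^\perp$, $B=[g]_\infty$, $f=d\nu_\psi/d\nu$ and $D=H(\nu\mid\nu_\psi)$. The measures $\nu_\psi$ and $\nu$ have the same barycenter, so (3.2) gives $J=\int g(f-1)\,d\nu$.

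We have $f-1=2(\sqrt f-1)+(\sqrt f-1)^2$ and $\int(\sqrt f-1)^2d\nu\le D$. Thus (4.2) and (5.3) yield
$$J\le2\|g\|_2\sqrt D+\|g\|_\infty D\le C\sqrt{(\Lambda_s+L^2B)JD}+CBD .$$
Young's inequality finishes the proof. ∎

*Proof of Theorem 2.3.* Proposition 4.1 gives $[\psi^n-\psi^\star]_\infty\le CL$. Since $L^3\le\Lambda_s$, Theorem 5.3 and (3.7) give
$$H_n\le C\Lambda_sD_n\le C\Lambda_s(H_n-H_{n+1}).\qquad∎$$

## 6 Lower bounds

It suffices to construct each example in its lowest dimension. Indeed, replace $\mu$ by $\mu\otimes\delta_0$ and $\nu$ by its product with the uniform law on a centred cube, and let the cost ignore the new variables. The new components of $h_\psi$ vanish, so the potentials, their seminorms $[\cdot]_1$ and $H_n$ are unchanged. A martingale coupling equivalent to $\mu\otimes\nu$ extends by taking the product.

### 6.1 Fixed costs

An almost optimal potential far from $\psi^\star$ produces a slow trajectory from the standard initialization.

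**Proposition 6.1.** *Let Assumption 2.1 hold, and fix a cost $c$ and numbers $p>2$, $a>0$. Suppose that for large $L$ there are $\tilde\psi_L\in C(\mathcal Y)$ with*
$$\tilde\psi_L/L\to u\ \text{ uniformly},\qquad[\tilde\psi_L-\psi^\star]_1\ge aL,\qquad\mathcal E(\tilde\psi_L)\le CL^{2-p}.$$
*Then there is a polynomial $f$, independent of $L$, such that for the cost $c(x,y)+f(y)$ and large $L$,*
$$\tau\ge\kappa L^p,\qquad[\psi^n-\psi^\star]_1\ge aL/2\quad\text{for }n\le\kappa L^p .$$

*Proof.* Take a polynomial $f$ with $\|f-u\|_\infty\le\eta$, where $\eta\le1$ will be chosen below. Adding $Lf$ to all terminal potentials turns the iteration for $c+f$ into the iteration for $c$ started at $\psi^0=Lf$. We use this description.

For large $L$ we have $\|\psi^0-\tilde\psi_L\|_\infty\le2\eta L$, and hence $H_0\le5\eta L$. Put $g_n=(\psi^n-\tilde\psi_L)^\perp$. Proposition 4.1 for the cost $c+f$, together with (3.8) and (4.2), gives
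$$\|g_n\|_\infty+\|z_n\|_\infty\le CL .$$
Here $C$ does not depend on $\eta$ or $f$, because only $\|c+f\|_\infty$ enters that proposition.

Let $m$ be the first index with $H_m\le\mathcal E(\tilde\psi_L)$. It exists because $\mathcal E(\tilde\psi_L)>0$ by (5.3). For $n<m$, (3.2) gives
$$\int g_n\,d(\nu^n-\nu)\le\Phi(\tilde\psi_L)-\Phi(\psi^n)<0 .$$
Consequently,
$$\int g_nz_n\,d\nu=\int g_n\,d(\nu^n-\nu)-\int g_n(e^{z_n}-1-z_n)\,d\nu\le CLD_n .$$
Also $\|z_n\|_2^2\le CL\int\omega(z_n)\,d\nu\le CLD_n$. Since $g_{n+1}=(g_n+z_n)^\perp$, we obtain $\|g_{n+1}\|_2^2\le\|g_n\|_2^2+CLD_n$. As $\sum D_n\le H_0$, it follows that $\|g_n\|_2^2\le C\eta L^2$ for $n\le m$. Fix $\eta$ so small that
$$[\psi^n-\psi^\star]_1\ge3aL/4\qquad(n\le m).$$

Now $H_m\le CL^{2-p}$, so (3.9) gives $\tau\ge\kappa L^p$. By (3.8), the next $\kappa L^p$ iterations move the potential by at most $aL/4$ in $L^1(\nu)$, provided $\kappa$ is small. ∎

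If $|c|_s<\infty$ and $\Lambda_s=L^p$, then (5.3) also gives $H_n\ge\kappa L^{2-p}$ for these $n$, so all of (2.1) follows. It remains to verify the hypotheses of Proposition 6.1 in two examples.

*Proof of Theorem 2.4(a).* Let $\mu$ be uniform on $\{-1,0,1\}$ and $\nu$ uniform on $[-3,3]$. The density $1+xy/3$ defines a martingale coupling equivalent to $\mu\otimes\nu$, so Assumption 2.1 holds. Put
$$c(x,y)=-\cos\frac{\pi(y-\zeta_x)}3,\qquad\zeta_x=3+x-3x^2,$$
so that $\zeta_{\pm1}=\pm1$ and $\zeta_0=3$. Consider the cells
$$A_{-1}=[-2,0],\qquad A_1=[0,2],\qquad A_0=\{2\le|y|\le3\}.$$
Then $\gamma=\sum_x\delta_x\otimes\nu|_{A_x}$ belongs to $\mathcal M(\mu,\nu)$, and $H(\gamma\mid\mu\otimes\nu)=\log3$.

*A family of almost optimal potentials.* Let $g(y)=(2-|y|)^+$ and $\ell_x(y)=2x^2-xy$, so that $\ell_x=g$ on $A_x$. Define
$$v_x=\theta\ell_x-c(x,\cdot),\qquad\Psi_\theta=\log\int e^{Lv_x}\mu(dx).$$
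Two distinct cells $A_x,A_{x'}$ meet at a single point $y_{xx'}\in\{-2,0,2\}$. On $A_x$, the function $c(x',\cdot)-c(x,\cdot)$ is positive except for a simple zero at that point. The affine function $\ell_x-\ell_{x'}$ also vanishes there. Hence there is $\theta_0>0$ such that, for $0\le\theta\le\theta_0$,
$$v_x-v_{x'}\ge\kappa|y-y_{xx'}|\qquad\text{on }A_x .$$
It follows that
$$0\le\Psi_\theta-Lv_x+\log3\le2e^{-\kappa L\operatorname{dist}(y,2\mathbb Z)}\qquad\text{on }A_x.\tag{6.1}$$
Apply (3.3) with the family $L\theta\ell_x$, then (6.1), and then (3.1):
$$\Phi(\Psi_\theta)\le\int(\Psi_\theta-L\theta\ell_x)\,d\gamma\le-L\int c\,d\gamma-\log3+\frac CL\le\Phi(\psi^\star)+\frac CL .$$
Thus $\mathcal E(\Psi_\theta)\le C/L$. By (6.1), $\Psi_\theta/L$ converges uniformly to $\theta g-\min_xc(x,\cdot)$.

*Location of the optimizer.* Let $\bar\pi=e^{-\Psi_0-Lc}\mu\otimes\nu$. Its density is $q(y-\zeta_x)$, where
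$$q(t)=\frac{3e^{L\cos(\pi t/3)}}{\sum_{j=-1}^1e^{L\cos(\pi(t+2j)/3)}} .$$
The function $q$ is even and $6$-periodic, has mean $1$, and is at most $3e^{-L}$ on $[2,4]$. So $\bar\pi$ has marginals $\mu$ and $\nu$. Its conditional mean at $x=0$ is $0$. At $x=\pm1$, its conditional mean differs from $x$ by $\frac16\int_2^4tq(t)\,dt\le3e^{-L}$. In a gauge with $\|h_{\psi^\star}\|_\infty\le CL$, we get
$$0\le H(\bar\pi\mid\pi^\star)\le\Phi(\psi^\star)-\int\Psi_0\,d\nu+CLe^{-L}.$$
Since $\Phi(\Psi_0)\le\int\Psi_0\,d\nu$, we have $\mathcal E(\Psi_0)\le CLe^{-L}$. By (5.3), $[\Psi_0-\psi^\star]_2\to0$.

Therefore $[\Psi_{\theta_0}-\psi^\star]_1/L\to\theta_0[g]_1>0$. Proposition 6.1 applies with $\tilde\psi_L=\Psi_{\theta_0}$ and $p=3$. ∎

*Proof of Theorem 2.4(b).* In $\mathbb R^3$, let $\nu$ be uniform on the unit ball and $\mu$ uniform on the sphere of radius $1/6$. The positive density $1+5x\cdot y$ defines a martingale coupling, so Assumption 2.1 holds. Write $\xi=6x$ and take
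$$c(x,y)=\operatorname{dist}(y,\mathbb R\xi).$$

*The optimizer.* For $t\in[0,1]$, consider the density $e^{t\xi\cdot y-Lc-\Psi_t(y)}$, where $\Psi_t$ is chosen to make the second marginal $\nu$. By rotation invariance, the first marginal is $\mu$ and $\mathbb E[Y\mid X]=m_L(t)\xi$, with $m_L(t)=\mathbb E[\xi\cdot Y]$. By symmetry, $m_L(0)=0$.

As $L\to\infty$, the law of $\xi$ given $y\ne0$ concentrates on $\pm y/|y|$, with weights proportional to $e^{\pm t|y|}$. Hence
$$m_L(1)\to\int|y|\tanh|y|\,d\nu\ge\tfrac35\tanh1>\tfrac16 .$$
For large $L$, some $t\in(0,1)$ thus satisfies $m_L(t)=1/6$. The corresponding coupling is $\pi^\star$, and $\psi^\star=\Psi_t$. Put
$$Z(\lambda)=\int_0^{\pi/2}e^{-\lambda\sin\vartheta}\sin\vartheta\,d\vartheta .$$
This is bounded above and below by positive multiples of $(1+\lambda)^{-2}$. We have $|\psi^\star(y)-\log Z(L|y|)|\le1$, so $\psi^\star/L\to0$ uniformly.

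*An almost optimal potential.* Let $g(y)=y_1^3/|y|^2$, with $g(0)=0$. This function is not affine, but it is linear on each line through the origin. We claim that $w=g(y)-\nabla g(\xi)\cdot y$ satisfies
$$|w|\le C_0\,c(x,y)^2/|y|\le C_0\,c(x,y).$$
By oddness and homogeneity in $y$, we may assume $|y|=1$ and $\xi\cdot y\ge0$. Then $|y-\xi|\le\sqrt2\,c(x,y)$, and the segment $[\xi,y]$ stays at distance at least $1/\sqrt2$ from the origin. The claim follows from Taylor's formula and $\nabla g(\xi)\cdot\xi=g(\xi)$.

Set $\tilde\psi_L=\psi^\star+Lg/(2C_0)$. By (3.5) and the inequality $z^4e^{-z/2}\le Ce^{-z/4}$ for $z\ge0$,
$$\mathcal E(\tilde\psi_L)\le\frac C{L^2}\int\frac{(Lc)^4e^{Lc/2}}{|y|^2}\,d\pi^\star\le\frac C{L^2}\int\frac{Z(L|y|/4)}{Z(L|y|)}\,\frac{\nu(dy)}{|y|^2}\le\frac C{L^2}.$$
The last step uses the integrability of $|y|^{-2}$ in dimension three. Proposition 6.1 applies with $p=4$. ∎

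### 6.2 Costs depending on $\varepsilon$

Here we prescribe the optimizer. Let $k$ be a positive Lipschitz density of an element of $\mathcal M(\mu,\nu)$, and let $g$ be a fixed non-affine Lipschitz function. For the cost
$$c_\varepsilon(x,y)=\varepsilon\bigl(g(y)-\log k(x,y)\bigr),$$
we have $\pi^\star=k\,\mu\otimes\nu$ and $\psi^\star=-g$. Fix an affine family and put $w=g(y)-\ell_x(y)$. By (3.5), $H_0\le C\int w^2d\pi^\star\le C$. Thus (3.9) with $m=0$ gives
$$\tau\ge\kappa\Big/\int w^2\,d\pi^\star.\tag{6.2}$$

Let $\chi$ be a smooth even cutoff with values in $[0,1]$, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. For $0<\sigma\le1$, let $K$ be the probability density proportional to $\chi(z)/\cosh(z/\sigma)$, and put $\eta=e^{-1/(2\sigma)}$. Then
$$|K^{(j)}|\le C\sigma^{-j}\bigl(K+\eta\mathbf 1_{[-1,1]}\bigr),\qquad j=1,2 .$$
In both examples, $k=(1-\eta)k_0+\eta k_1$, where $k_0$ and $k_1$ are densities of martingale couplings. Each $k_0(x,\cdot)$ is a fixed multiple of a translate of $K$, or of the convolution of $K$ with an indicator. The density $k_1$ is fixed, affine in $y$ and bounded away from zero, which also ensures condition (3). Consequently,
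$$|\log k|\le C/\sigma,\qquad|\partial_y^j\log k|\le C\sigma^{-j},\quad j=1,2.\tag{6.3}$$

*Proof of Theorem 2.4(c).* Let $\nu$ be uniform on $[-4,4]$, $J=[\frac12,1]$, $x_0=-\frac1{20}$ and $\mu=\nu|_J+\frac{15}{16}\delta_{x_0}$. Both measures are centred. Take $\sigma=\varepsilon^{1/s}$, $k_1=1+3xy/16$, and
$$k_0(x,y)=8K(y-x)\quad(x\in J),\qquad k_0(x_0,\cdot)=\tfrac{16}{15}\,K*\mathbf 1_{\mathbb R\setminus J}.$$
Then $\int k_0\,d\mu=1$. For $x\in J$, the measure $k_0(x,\cdot)\nu$ has mass $1$ and mean $x$. The same follows for $x_0$ by subtraction.

Let $g\ne0$ be smooth and compactly supported in the interior of $J$. Interpolating in (6.3) gives $|c_\varepsilon|_s\le C\varepsilon\sigma^{-s}=C$.

Let $\ell_x$ be the tangent to $g$ at $x$. For $x\in J$ we have $|w|\le C|y-x|^2$. For $x=x_0$ we have $w=g$, and $k_0(x_0,\cdot)\le Ce^{-\kappa/\sigma}$ on the support of $g$. Hence $\int w^2d\pi^\star\le C\sigma^4$, and (6.2) gives $\tau\ge\kappa\varepsilon^{-4/s}$. ∎

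*Proof of Theorem 2.4(d).* Take $\mu$, $A_x$, $g$ and $\ell_x$ from part (a). Put $\delta(y)=\operatorname{dist}(y,2\mathbb Z)$. Let $\nu$ have density proportional to $e^{-\delta^{-N}}$ on $[-3,3]$, where $N/(N+1)=\lambda$. This density increases with $\delta$, so
$$m_2:=\int y^2d\nu=\tfrac83+\int\delta^2d\nu>3 .$$
Take $\sigma=\varepsilon$, $k_1=1+xy/m_2$, and
$$k_0(\pm1,\cdot)=3K*\mathbf 1_{A_{\pm1}},\qquad k_0(0,\cdot)=3K*\mathbf 1_{\mathbb R\setminus[-2,2]}.$$
Then $\int k_0\,d\mu=1$. The density of $\nu$ is $2$-periodic and symmetric about $\pm1$, so $k_0(\pm1,\cdot)\nu$ has mass $1$ and mean $\pm1$. The constraints at $x=0$ follow by subtraction. By (6.3), $|c_\varepsilon|_1\le C$.

For $y\in A_x$ we have $w=0$. For $y\notin A_x$ we have $k\le C(e^{-L\delta(y)}+\eta)$. Since $L\delta+\delta^{-N}\ge L^\lambda$, it follows that $\int w^2d\pi^\star\le Ce^{-L^\lambda}$. We conclude by (6.2). ∎

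## 7 Necessity of strict convex order

When condition (3) fails, every martingale coupling avoids a certain set. The iterates can remove mass from this set only by making their potentials large, and Lemma 3.2 limits how fast that happens.

*Proof of Theorem 2.5.* In this proof $H_n=H(\gamma\mid\pi^n)$. By (3.1), either all $H_n$ are infinite or all are finite, and we may assume the latter. Put $T_n=1+[\psi^n]_1$ and $\hat\pi^n=e^{-z_n}\pi^n$. The second marginal of $\hat\pi^n$ is $\nu$, and
$$H_{n+1}\le H(\gamma\mid\hat\pi^n)=H_n-D_n\le H_n.\tag{7.1}$$
Let $k_n$ be the density of $\hat\pi^n$. By (4.1), $\log k_n(x,\cdot)$ is $CT_n$-Lipschitz, uniformly in $x$.

*The bound $H_n\ge\kappa/T_n$.* Let $u$ be continuous, convex and non-affine, with $\int u\,d\mu\ge\int u\,d\nu$. Let $\ell_x$ be a measurable choice of supporting affine function at $x$. Then $w=u(y)-\ell_x(y)\ge0$ and $\int w\,d\gamma\le0$. So $w=0$ holds $\gamma$-almost surely. By (7.1) and data processing,
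$$H_n\ge-\log\hat\pi^n(w=0)\ge\int Q\,d\nu,\qquad Q(y):=\int\mathbf 1_{\{w>0\}}k_n(x,y)\,\mu(dx).$$

The function $u$ is non-affine on some segment in $\operatorname{int}\mathcal Y$, with unit direction $\xi$. By continuity, the same holds on all nearby parallel segments. On each of them, choose a point in the support of the second derivative of the restriction of $u$. The second difference $u(y-r\xi)-2u(y)+u(y+r\xi)$ is positive when $y$ lies on that line at distance less than $r$ from this point. By Fubini's theorem, for small $r$ it is positive on a set $\Omega_r$ of Lebesgue measure at least $\kappa r$, with $\Omega_r\pm r\xi\subset\mathcal Y$.

Take $r=r_0/T_n$ with $r_0$ small and fixed. For $y\in\Omega_r$ and every $x$, at least one of $w(x,y\pm r\xi)$ is positive. Moreover $k_n(x,y\pm r\xi)\ge\kappa k_n(x,y)$. Thus $Q(y-r\xi)+Q(y+r\xi)\ge\kappa$ on $\Omega_r$. Integrating and using condition (2), we obtain
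$$H_nT_n\ge\kappa.\tag{7.2}$$

*Growth of the potentials.* By (3.1) and (3.8),
$$T_{m+k}\le T_m+\sqrt{3kH_m}+3H_m .$$
Taking $m=0$ gives $T_n\le C\sqrt n$, and (7.2) proves the first claim.

Suppose $H_n\le\eta n^{-1/3}$ for all large $n$. Summing the last display over dyadic blocks gives $T_{2^j}\le O(1)+C\sqrt\eta\,2^{j/3}$, with $C$ independent of $\eta$. Letting $j\to\infty$ in (7.2) yields $\kappa\le C\eta^{3/2}$. So $\eta$ cannot be arbitrarily small, which proves the second claim.

*Optimality.* In the stated example $\int|x|\,d\mu=\int|y|\,d\nu$. So (3) fails, and $\gamma$ must be the law of $(\operatorname{sign}Y,Y)$. By symmetry, $\psi^n=\log\cosh(t_ny)+\text{const}$ with $t_0=0$. Here $t_{n+1}$ is the value of $t$ for which the probability measure proportional to $e^{ty}\nu(dy)/\cosh(t_ny)$ has mean $1$. At $t=t_n$ this mean equals
$$1-\int|y|\bigl(1-\tanh(t_n|y|)\bigr)\,d\nu\le1-\kappa(1+t_n)^{-2}.$$
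Its derivative in $t$ is a variance, and lies in $(0,4]$. Hence $t_{n+1}-t_n\ge\kappa(1+t_n)^{-2}$, so $(1+t_n)^3\ge\kappa n$. Finally, $k_n=1+\tanh(t_{n+1}xy)$, and (7.1) gives
$$H_{n+1}\le\int\log\bigl(1+e^{-2t_{n+1}|y|}\bigr)\,d\nu\le\frac C{1+t_{n+1}}\le C(n+1)^{-1/3}.\qquad∎$$

## A Auxiliary proofs

The following lemma was used in Proposition 4.1. Related compactness arguments appear in [4, Theorem 2.9] and [11].

**Lemma A.1 (Normalized convex functions).** *Assume conditions (1) and (2). Fix $x_0\in\mathcal X$ and a compact convex set $\mathcal K\subset\operatorname{int}\mathcal Y$. Every continuous convex $G$ on $\mathcal Y$ with $G\ge0=G(x_0)$ satisfies*
$$\sup_{\mathcal K}G+\operatorname{Lip}(G|_{\mathcal K})\le C\int G\,d\nu,\qquad\int G\,d\nu\le C[G]_1 .$$
*Under condition (3), also $\int G\,d(\nu-\mu)\ge\kappa\int G\,d\nu$.*

*Proof.* Let $U$ be any continuous convex function on $\mathcal Y$. Average the inequalities
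$$2U(y+a)-U(y+2a)\le U(y)\le\tfrac12\bigl(U(y+a)+U(y-a)\bigr)$$
over $a$ in a small ball. This bounds $|U|$, and hence its subgradients, by $C\|U\|_1$ on each compact subset of $\operatorname{int}\mathcal Y$. Taking $U=G$ gives the first estimate.

Next take $U=G-\ell$ with $\ell$ affine. Then $U(x_0)=-\ell(x_0)$ and $-\nabla\ell\in\partial U(x_0)$. So $\|\ell\|_\infty\le C\|G-\ell\|_1$, which gives the second estimate.

If the last assertion fails, there are such functions $G_j$ with $\int G_j\,d\nu=1$ and $\int G_j\,d\mu\to1$. A subsequence converges locally uniformly on $\operatorname{int}\mathcal Y$ to a convex function $G\ge0=G(x_0)$. By Fatou's lemma, $\int G\,d\nu\le1=\int G\,d\mu$.

Let $\tilde G$ be the supremum of all affine functions supporting $G$ at points of $\mathcal X$. It is convex and Lipschitz, satisfies $0\le\tilde G\le G$, and equals $G$ on $\mathcal X$. Hence $\int\tilde G\,d\nu\le\int\tilde G\,d\mu=1$, and (3) forces $\tilde G$ to be affine. A nonnegative affine function vanishing at an interior point is zero, which is a contradiction. ∎
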